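# The Price of Ignoring Dependence in Constrained Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained best arm identification, each arm produces a reward and a cost, and the learner seeks the best arm whose mean cost respects a threshold. The optimal sampling proportions depend on how reward and cost are coupled. We determine the worst-case loss in asymptotic sample complexity when the proportions are chosen from the marginals alone, without reference to the confidence level. For $K$ Gaussian arms with a common covariance, sampling as if reward and cost were independent loses a factor $(2+o(1))K$, twice the worst case of uniform sampling. The best proportions that ignore the correlation lose only $\frac{1}{2\pi}\ln K+O(1)$, and we prove a matching lower bound. If variances are shared but each arm has its own correlation, the optimal factor is $\frac45K+O(\sqrt K)$. For general Gaussian or bounded arms it is exactly $K$, so uniform sampling is minimax optimal. By comparison, not knowing a common covariance adds at most one to the characteristic time.

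## 1 Introduction

An experimenter who compares discounts, bids or doses records what each trial earned and what it cost. The two numbers tend to move together, yet the traffic is often divided on the basis of separate summaries of each. The final analysis can still use the paired data. It cannot recover samples that went to the wrong arms.

Lardy, Katsimerou and Koolen [2025] formalized this setting as constrained best arm identification (CBAI) with dependent reward and cost. They characterized the optimal sample complexity and attained it asymptotically in three models. In their Section 5, they consider a learner that stops correctly but samples with the weights that would be optimal under independence. On a numerical example with two arms, this learner is suboptimal and sometimes loses to uniform sampling. The example raises two questions. How large can the loss be? And how much of it is unavoidable for a sampling rule that does not look at the dependence?

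Earlier work does not, to our knowledge, answer either question. Wang et al. [2022] and Hu and Hu [2024] assume independent metrics. Katz-Samuels and Scott [2019] allow dependence in a sub-Gaussian analysis. A recent preprint on unknown linear constraints [Safely Optimal, 2026] treats jointly Gaussian rewards and costs with known covariance. Jourdan et al. [2023] compare known and unknown variances for scalar arms. Losses of order $\ln K$ are familiar from fixed-budget identification [Carpentier and Locatelli, 2016, Degenne, 2023, Goldberger, 2026], where they come from ignorance of the means. The weights studied here may use the exact means.

Our criterion is the reciprocal of the standardized maximin efficiency of optimal design [Dette, 1997], where hedging over a wide parameter range was studied by Braess and Dette [2007]. Our analysis leads to a sum of the type introduced by Shtarkov [1987], called total sensitivity by Langberg and Schulman [2010].

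### 1.1 Contributions

The *price* of a weight vector is its asymptotic sample complexity divided by the optimal one. Weights are *blind* if they depend only on the marginal laws of reward and cost. We obtain the following worst-case prices.

| Arms | Weights | Worst-case price |
|---|---|---|
| Gaussian, common covariance, correlation $\rho\le0$ | independence | exactly $1-\rho$ |
| Gaussian, common covariance, correlation $\rho\geq0$ | independence | tends to $1/(1-\rho)$ as $K\to\infty$ |
| Gaussian, common covariance, any correlation | independence | $2K+O(\sqrt K)$ |
| Gaussian, common covariance, any correlation | best blind | $\frac1{2\pi}\ln K+O(1)$ |
| Gaussian, common variances, a correlation per arm | best blind | $\frac45K+O(\sqrt K)$ |
| Gaussian with unknown covariances, or bounded | best blind | exactly $K$ |

The fourth row is the main result. Its lower bound comes from arms spaced evenly along a line in the reward–cost plane. Its upper bound comes from an energy inequality for the hyperbolic secant kernel. We also find the exact largest effect of a change in correlation on the characteristic time, for every $K$, and we bound the cost of learning the covariance.

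## 2 Sample complexity of given weights

A bandit $\boldsymbol\nu$ consists of $K\ge2$ laws on $\mathbb R^2$. Arm $k$ has mean reward $\mu_{k,1}$ and mean cost $\mu_{k,2}$, and is feasible if $\mu_{k,2}\le\gamma$. The answer $i^*(\boldsymbol\nu)$ is the feasible arm of highest mean reward, or `None` if there is no feasible arm. An algorithm is $\delta$-correct if it errs with probability at most $\delta$ on each bandit in the model. We use the three models of Lardy et al. [2025]:

1. $\mathcal M_{G,\Sigma}$: Gaussian arms with a common known covariance $\Sigma\succ0$.
2. $\mathcal M_G$: Gaussian arms, each with its own unknown covariance.
3. $\mathcal M_B$: arbitrary laws on $[0,1]^2$.

An *alternative* is a bandit $\boldsymbol\nu'$ in the model with a different answer and with every $\mathrm{KL}(\nu_k\|\nu_k')$ finite. For $\boldsymbol w$ in the simplex $\triangle_K$, define

$$
T_{\boldsymbol w}(\boldsymbol\nu)^{-1}=\inf_{\text{alternatives }\boldsymbol\nu'}\sum_{k}w_k\,\mathrm{KL}(\nu_k\|\nu_k'),\qquad
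T^*(\boldsymbol\nu)=\min_{\boldsymbol w}T_{\boldsymbol w}(\boldsymbol\nu),\qquad
\operatorname{price}(\boldsymbol w,\boldsymbol\nu)=\frac{T_{\boldsymbol w}(\boldsymbol\nu)}{T^*(\boldsymbol\nu)}.
$$

We consider only bandits with a unique answer and $0<T^*<\infty$. As $\delta\to0$, the optimal expected sample size is asymptotic to $T^*\ln\frac1\delta$ [Garivier and Kaufmann, 2016, Lardy et al., 2025]. The following standard fact turns lower bounds on the price into lower bounds for algorithms.

**Proposition 2.1.** *Suppose that a sampling rule does not depend on $\delta$, and that on $\boldsymbol\nu$ its sampling proportions converge almost surely to $\boldsymbol w$. With any $\delta$-correct stopping and recommendation rules,*
$$\liminf_{\delta\to0}\frac{\mathbb E_{\boldsymbol\nu}[\tau_\delta]}{\ln(1/\delta)}\ge T_{\boldsymbol w}(\boldsymbol\nu).$$

The stopping rule may make full use of the dependence. The price therefore measures the loss due to sampling alone. Uniform weights always have price at most $K$, since they dominate $\boldsymbol w/K$ for every $\boldsymbol w\in\triangle_K$.

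### 2.1 Writing the transportation cost in terms of two gaps

Consider $\mathcal M_{G,\Sigma}$. After rescaling the axes, both variances equal one, and $\Sigma$ is determined by the correlation $\rho\in(-1,1)$. Write $\boldsymbol\nu_{\boldsymbol\mu,\rho}$ for the bandit with means $\boldsymbol\mu$.

If $i^*=\texttt{None}$, then $T_{\boldsymbol w}^{-1}=\min_kw_k(\mu_{k,2}-\gamma)^2/2$ does not involve $\rho$. Our upper bounds are then trivial, so assume that there is a best feasible arm. We denote it by $*$ and call the other arms *challengers*. Put

$$
g=\gamma-\mu_{*,2},\qquad \Delta_j=\mu_{*,1}-\mu_{j,1},\qquad u_j=\mu_{j,2}-\gamma,\qquad M_j=\max\{\Delta_j,u_j\}.
$$

Both $g$ and $M_j$ are positive.

Call $\boldsymbol n\in\mathbb R_+^K$ *$\rho$-sufficient* if $2\sum_kn_k\mathrm{KL}(\nu_k\|\nu'_k)\ge1$ for every alternative. Such a vector has positive entries. Let $\boldsymbol n^\rho$ be a $\rho$-sufficient vector of least total, and denote that total by $H(\rho)=T^*(\boldsymbol\nu_{\boldsymbol\mu,\rho})/2$. By homogeneity,

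$$
\operatorname{price}(\boldsymbol w,\boldsymbol\nu_{\boldsymbol\mu,\rho})\le\Pi
\quad\Longleftrightarrow\quad \Pi H(\rho)\,\boldsymbol w\text{ is }\rho\text{-sufficient}.\tag{1}
$$

**Proposition 2.2.** *Let $v_\rho(s,t)=s^2+t^2-2\rho st$. A positive vector $\boldsymbol n$ is $\rho$-sufficient if and only if $n_*g^2\ge1$ and, for every challenger $j$, there are $s,t\ge0$, not both zero, with*
$$
s\Delta_j+tu_j\ \ge\ \sqrt{\frac{s^2}{n_*}+\frac{v_\rho(s,t)}{n_j}}.\tag{2}
$$

When (2) holds we say that $j$ is *separated*, with *witness* $(s,t)$. The witness combines the evidence that $j$ is worse with the evidence that it is infeasible. Under positive correlation, the noise in these two sources partly cancels.

To quantify the cancellation, put

$$
A_j=\Delta_j+u_j,\qquad B_j=\Delta_j-u_j,\qquad z=z(\rho)=\frac{1-\rho}{1+\rho},\qquad f_j(z)=\frac{4z}{A_j^2+zB_j^2}.
$$

**Lemma 2.3.** *For every challenger $j$ and all positive $n_*,n_j$:*

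1. *If $j$ is separated, then $n_j\ge f_j(z)/(1+z)$.*
2. *If $A_j>0$ and $\frac{4}{n_*A_j^2}+\frac{f_j(z)}{n_j}\le1$, then $j$ is separated.*
3. *If $j$ is separated, then $n_*(A_j)_+^2+n_jM_j^2\ge1$.*
4. *If $\frac1{n_*}+\frac1{n_j}\le M_j^2$, then $j$ is separated.*

Both results also hold when the arms have unit variances and different known correlations. One then uses $\rho_j$ in the condition for challenger $j$.

### 2.2 The largest impact of correlation on the characteristic time

For $m\ge1$ and $-1<\sigma\le\rho<1$, define

$$
\Gamma_m(\sigma,\rho)=\max_{\substack{s,t\ge0\\ s+t=1}}\left(\frac{s+\sqrt{m\,v_\sigma(s,t)}}{s+\sqrt{m\,v_\rho(s,t)}}\right)^2 .
$$

**Theorem 2.4.** *In $\mathcal M_{G,\Sigma}$, the characteristic time is nonincreasing in the correlation. For all $K\ge2$ and $-1<\sigma\le\rho<1$,*
$$
\sup_{\boldsymbol\mu}\frac{T^*(\boldsymbol\nu_{\boldsymbol\mu,\sigma})}{T^*(\boldsymbol\nu_{\boldsymbol\mu,\rho})}=\Gamma_{K-1}(\sigma,\rho).
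$$
*Moreover,*
$$
\left(\frac{1+\sqrt{2m(1-\sigma)}}{1+\sqrt{2m(1-\rho)}}\right)^2\le\Gamma_m(\sigma,\rho)\le\min\left\{\frac{1-\sigma}{1-\rho},\ \Big(1+\sqrt{2m(1-\sigma)}\Big)^2\right\}.\tag{3}
$$

The bounds in (3) meet as $m\to\infty$, and also as $\rho\to1$. Hence the supremum over all pairs of correlations is $(1+2\sqrt{K-1})^2$, which is $9$ for two arms. It is finite because correlation cancels noise only within a challenger. The reward of the best arm must still be estimated.

## 3 Sampling as if reward and cost were independent

The *independence weights* $\boldsymbol w_{\rm ind}$ are optimal weights for the bandit in which each arm is replaced by the product of its marginals. In $\mathcal M_{G,\Sigma}$ they equal $\boldsymbol n^0/H(0)$. Let
$$P_K(\rho)=\sup_{\boldsymbol\mu}\operatorname{price}(\boldsymbol w_{\rm ind},\boldsymbol\nu_{\boldsymbol\mu,\rho}).$$

**Theorem 3.1.** *For $-1<\rho\le0$ and $K\ge2$, we have $P_K(\rho)=1-\rho$. For $0\le\rho<1$ and $K\ge3$,*
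$$\Gamma_{K-2}(0,\rho)\le P_K(\rho)\le\Gamma_{K-1}(0,\rho).$$
*Consequently, $P_K(\rho)\to1/(1-\rho)$ as $K\to\infty$ for each $\rho\ge0$, and for $K\ge3$,*
$$\big(1+\sqrt{2K-4}\big)^2\le\sup_\rho P_K(\rho)\le\big(1+\sqrt{2K-2}\big)^2 .$$

The sign of the correlation matters greatly. Overlooking negative correlation costs at most a factor two. Overlooking positive correlation can cost a factor linear in $K$. In that case some challengers become much easier to separate, but the independence weights keep sampling them, and an unaffected arm determines the stopping time.

Mixing with uniform sampling does not remove the linear loss. Appendix B gives, for $K\ge4$, means for which every such mixture has price at least $K/2-o(1)$ as $\rho\to1$.

## 4 Optimal blind weights

Assuming independence is only one way to ignore the dependence. We now allow any function of the marginals.

### 4.1 Gaussian fixed covariance

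Suppose that the weights may use the exact means and a bound $r\in[0,1]$ on $|\rho|$. The best guarantee is

$$
\Pi_K(r)=\sup_{\boldsymbol\mu}\ \inf_{\boldsymbol w\in\triangle_K}\ \sup_{|\rho|\le r,\ |\rho|<1}\operatorname{price}(\boldsymbol w,\boldsymbol\nu_{\boldsymbol\mu,\rho}).
$$

**Theorem 4.1.** *Let $K\ge2$, $r\in[0,1]$ and $\kappa=\min\{K,\frac{1+r}{1-r}\}$. Then*
$$
\frac{\ln\kappa}{2\pi}-2\ \le\ \Pi_K(r)\ \le\ \frac{\ln\kappa}{2\pi}+47 .
$$
*In particular, $\Pi_K(1)=\frac1{2\pi}\ln K+O(1)$.*

**The hard instance.** Let $m=K-1$, and place the challengers at $A_j=1$ and $B_j=j/\sqrt m$ for $j=1,\dots,m$. They are evenly spaced on a line along which reward and cost rise at the same rate. Challenger $j$ needs about $f_j(z)\propto(1+zj^2/m)^{-1}$ samples. This is a half-Cauchy profile in $j$ whose scale is set by the correlation. For $\sqrt m\ll j\ll m$, the correlation with $z=m/j^2$ makes arm $j$ need a fraction close to $1/(\pi j)$ of the optimal budget. Blind weights must provide for all these fractions, and they sum to about $\frac1{2\pi}\ln m$.

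**The weights.** Apart from a constant amount of weight, the construction gives each challenger the largest share that it needs under any correlation. The main step is to show that no arrangement of arms makes these shares sum to much more than the evenly spaced one.

**Proposition 4.2.** *Let $\kappa\ge1$. Take finitely many pairs $(A_j,B_j)$ with $A_j>0$, and put $p_j(z)=f_j(z)/\sum_if_i(z)$. Then*
$$\sum_j\ \max_{1/\kappa\le z\le1}p_j(z)\le\frac{\ln\kappa}{2\pi}+6 .$$

The proof bounds the sum through a quadratic energy. For symmetric similarity matrices, a bound of this kind is part of the maximum diversity theorem of Leinster and Meckes [2016]. Here each arm chooses its own $z$, so the matrix is not symmetric. A cross-ratio inequality reduces it to the kernel $\operatorname{sech}(x-y)$, whose integral $\pi$ gives the constant.

### 4.2 Gaussian with a correlation per arm

The logarithmic price relies on the arms sharing one correlation. Keep unit variances, but give arm $k$ a correlation $\rho_k\in(-1,1)$ that is known to the stopping rule. Let $\Pi_K^{\rm arm}$ be defined like $\Pi_K(1)$, with the inner supremum taken over $(\rho_1,\dots,\rho_K)$.

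**Theorem 4.3.** *For all $K\ge2$, we have $\frac45K\le\Pi_K^{\rm arm}\le\frac45K+2\sqrt K$.*

For large $K$, knowing every mean thus improves on the worst case of uniform sampling by only a fifth.

### 4.3 Gaussian unknown covariance and bounded support

In the remaining models the variances can also differ between arms. Knowledge of the marginals then gives no worst-case improvement.

**Theorem 4.4.** *Consider $\mathcal M_G$ or $\mathcal M_B$, with $\gamma=1/2$. For all $K\ge2$,*
$$
\sup_{\text{marginals}}\ \inf_{\boldsymbol w\in\triangle_K}\ \sup_{\boldsymbol\nu\text{ with these marginals}}\operatorname{price}(\boldsymbol w,\boldsymbol\nu)=K .
$$
*For every $K\ge3$, the price of $\boldsymbol w_{\rm ind}$ is unbounded.*

## 5 The cost of learning the dependence

A reason to ignore the covariance might be the cost of estimating it. In terms of characteristic times, that cost is only additive.

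**Proposition 5.1.** *Let $\boldsymbol\nu$ have Gaussian arms with nonsingular covariances, and let $T^*$ be its characteristic time when these are known. Its characteristic time in $\mathcal M_G$ is at most $T^*+K$. If the arms share a covariance, then its characteristic time in the model with one shared unknown covariance is at most $T^*+1$.*

For problems with $T^*\gg K$, learning the covariances therefore has negligible relative cost. The prices in Sections 3, 4.1 and 4.2 do not shrink on hard problems, since they are unchanged when all gaps are multiplied by the same factor.

## 6 Discussion

We determined the worst-case loss from ignoring dependence when allocating samples in CBAI. With a common Gaussian covariance, hedging over the correlation reduces a linear loss to a logarithmic one, and no blind weights do better. When the dependence can vary between arms, a linear loss is unavoidable. We close with three questions about the scope of these results.

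**What if the sampling rule depends on $\delta$?** The lower bound of Theorem 4.1 concerns fixed limiting proportions, and this restriction is needed. A rule that knows $\delta$ can infer something about $\rho$ from the fact that it has not yet stopped. For $r<1$, let stage $k=0,1,\dots$ play the optimal allocation for the smallest $\sigma\in[-r,r]$ with $H(\sigma)\le2^kH(r)$. By monotonicity, the accumulated allocation becomes $\rho$-sufficient with total at most $4H(\rho)$. Running this schedule requires scaling its stages by about $2\ln\frac1\delta$.

**What is the additive constant?** We have not optimized the constants $-2$ and $47$. They leave the value of $\Pi_K(1)$ open for moderate $K$.

**What happens with several constraints?** Witnesses then lie in a larger orthant, and the unknown dependence is a correlation matrix. Proposition 4.2 uses the fact that $z$ is a single scale parameter. We do not know the corresponding price.

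## A Proofs for Section 2

### A.1 Proof of Proposition 2.1

Fix an alternative $\boldsymbol\nu'$ and put $D=\sum_kw_k\mathrm{KL}(\nu_k\|\nu_k')$. Let $L_t$ be the log-likelihood ratio of $\boldsymbol\nu$ to $\boldsymbol\nu'$ after $t$ samples. The strong law gives $L_t/t\to D$ almost surely, and hence $\max_{t\le n}L_t/n\to D$. For $\varepsilon\in(0,1)$, a change of measure on the event of recommending $i^*(\boldsymbol\nu)$ gives

$$
\mathbb P_{\boldsymbol\nu}(\tau_\delta\le n)\le\delta+\delta e^{n(D+\varepsilon)}+\mathbb P_{\boldsymbol\nu}\Big(\max_{t\le n}L_t>n(D+\varepsilon)\Big).
$$

With $n=\lfloor(1-\varepsilon)\ln(1/\delta)/(D+\varepsilon)\rfloor$, the right side tends to zero. Let $\varepsilon\to0$ and optimize over $\boldsymbol\nu'$. ∎

### A.2 Proof of Proposition 2.2

Up to closure, an alternative with means $\boldsymbol\lambda$ either has $\lambda_{*,2}\ge\gamma$, or has $\lambda_{*,1}\le\lambda_{j,1}$ and $\lambda_{j,2}\le\gamma$ for some challenger $j$. Its doubled cost is $\sum_kn_k\|\boldsymbol\mu_k-\boldsymbol\lambda_k\|^2_{\Sigma^{-1}}$.

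In the first case the minimum is $n_*g^2$. The second case is a convex quadratic program with two linear constraints. Assigning them multipliers $2s$ and $2t$, strong duality gives the value

$$
\max_{s,t\ge0}\ 2(s\Delta_j+tu_j)-\frac{s^2}{n_*}-\frac{v_\rho(s,t)}{n_j}
=\max_{\substack{s,t\ge0\\s+t=1}}\frac{(s\Delta_j+tu_j)_+^2}{s^2/n_*+v_\rho(s,t)/n_j}.
$$

The equality follows by optimizing the common scale of $s$ and $t$. The value is at least one exactly when (2) has a solution. The correlation of arm $*$ does not enter the calculation. ∎

### A.3 Proof of Lemma 2.3

We drop the index $j$ from the gaps, and use

$$
v_\rho(s,t)=(s-t)^2+2(1-\rho)st=\frac{z(s+t)^2+(s-t)^2}{1+z}.\tag{4}
$$

1. Moving only arm $j$, to the point $(\mu_{*,1},\gamma)$, is feasible in the program of A.2. Hence
$$1\le n_j\frac{\Delta^2+u^2+2\rho\Delta u}{1-\rho^2}=n_j\frac{1+z}{f_j(z)}.$$

2. It suffices to find $(s,t)$ with $s\le1$ whose margin $c=s\Delta+tu$ satisfies $c\ge A/2$ and $v_\rho(s,t)\le c^2f_j(z)$. Indeed, the hypothesis then gives $s^2/n_*+v_\rho/n_j\le c^2$.

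   If $z|B|\le A$, take $s+t=1$ and $s-t=zB/A$. Then $c=(A^2+zB^2)/(2A)\ge A/2$, and (4) gives $v_\rho\le z+z^2B^2/A^2=c^2f_j(z)$.

   If $z|B|>A$, take the coordinate vector with margin $c=M=(A+|B|)/2$. Then $v_\rho=1$, while $c^2f_j(z)=z(A+|B|)^2/(A^2+zB^2)\ge1$.

3. For a witness $(s,t)$, (4) gives
$$s\Delta+tu\le\min\{s,t\}A+|s-t|M\le sA_++M\sqrt{v_\rho}.$$
By Cauchy–Schwarz, this is at most $\sqrt{n_*A_+^2+n_jM^2}$ times the right side of (2).

4. Use the coordinate vector with margin $M$. ∎

### A.4 Proof of Theorem 2.4

For $s,t\ge0$, the quantity $v_\rho(s,t)$ is nonincreasing in $\rho$. So every $\sigma$-sufficient vector is $\rho$-sufficient, which proves monotonicity. Write $m=K-1$, $G=\sqrt{\Gamma_m(\sigma,\rho)}\ge1$ and $N_\rho(s,t)=s+\sqrt{mv_\rho(s,t)}$.

**Upper bound.** Given a $\rho$-sufficient $\boldsymbol n$, set
$$n_*'=Gn_*,\qquad n_j'=G^2n_j+\frac{G(G-1)n_*}{m}.$$
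The total of $\boldsymbol n'$ is $G^2$ times that of $\boldsymbol n$. Let $(s,t)$ be a witness for $j$. The inequality $N_\sigma\le GN_\rho$ and Cauchy–Schwarz give

$$
v_\sigma\le\left(\frac{(G-1)s}{\sqrt m}+G\sqrt{v_\rho}\right)^2\le n_j'\left(\frac{(G-1)s^2}{Gn_*}+\frac{v_\rho}{n_j}\right).
$$

Hence $s^2/n_*'+v_\sigma/n'_j\le s^2/n_*+v_\rho/n_j$. Since also $n_*'\ge n_*$, the vector $\boldsymbol n'$ is $\sigma$-sufficient.

**Lower bound.** Let $(s_0,t_0)$ attain $\Gamma_m(\sigma,\rho)$, and give every challenger the gaps $(\Delta,u)=\nabla N_\sigma(s_0,t_0)$. The function $N_\sigma$ is convex and positively homogeneous. Thus $s\Delta+tu\le N_\sigma(s,t)$, with equality at $(s_0,t_0)$. In particular, $\max\{\Delta,u\}>0$.

In a $\sigma$-sufficient vector, take the challenger $j$ with the smallest count, and a witness $(s,t)$ for it. Then

$$
N_\sigma(s,t)^2\le(n_*+mn_j)\left(\frac{s^2}{n_*}+\frac{v_\sigma}{n_j}\right)\le(n_*+mn_j)N_\sigma(s,t)^2 .
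$$

So $H(\sigma)\ge1$. Next, evaluating all functions at $(s_0,t_0)$, set
$$n_*=\frac{s_0N_\rho}{N_\sigma^2}+\frac1{g^2},\qquad n_j=\frac{\sqrt{v_\rho/m}\;N_\rho}{N_\sigma^2}.$$
This vector is $\rho$-sufficient with witness $(s_0,t_0)$, and its total is $G^{-2}+g^{-2}$. Let $g\to\infty$.

**Proof of (3).** The lower bound is the value at $s=t$. By (4), we have $v_\sigma\le\frac{1-\sigma}{1-\rho}v_\rho$, which gives the first upper bound. The triangle inequality for the norm $\sqrt{v_\sigma}$ gives
$$\sqrt{v_\sigma(s,t)}\le s\sqrt{2(1-\sigma)}+|t-s|\le s\sqrt{2(1-\sigma)}+\sqrt{v_\rho(s,t)},$$
which gives the second. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

**Nonpositive correlation.** Since $v_\rho\le(1-\rho)v_0$, the vector $(1-\rho)\boldsymbol n^0$ is $\rho$-sufficient. Also $H(\rho)\ge H(0)$. By (1), the price is at most $1-\rho$.

For the converse, let $g<1$ and give all challengers $\Delta_j=u_j=1/2$. The witness $(1,1)$ and minimality of $\boldsymbol n^0$ give $n_j^0\le2/(1-g^2)$. By Lemma 2.3(1), every $\rho$-sufficient vector has $n_j\ge2(1-\rho)$. The price is therefore at least
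$$(1-\rho)(1-g^2)\frac{H(0)}{H(\rho)}.$$
The witness $(0,1)$ shows that both totals lie in $[g^{-2},g^{-2}+4(K-1)]$. Let $g\to0$.

**Nonnegative correlation.** The vector $\boldsymbol n^0$ is $\rho$-sufficient. So the price is at most $H(0)/H(\rho)\le\Gamma_{K-1}(0,\rho)$.

For the converse, take any bandit with $K-1$ arms that has a feasible arm, and add a challenger with $(\Delta_j,u_j)=(-h,h)$, where $h>0$. Its margin is $h(t-s)$, and $v_\rho\ge(t-s)^2$. Hence, at every correlation, it is separated exactly when $n_j\ge h^{-2}$.

The new arm adds $h^{-2}$ to both totals and has independence weight $h^{-2}/H(0)$. By (1), the price on the enlarged bandit is at least $H(0)/H(\rho)$. Let $h\to\infty$ and apply Theorem 2.4 with $K-1$ arms. The remaining statements follow from (3). ∎

### B.2 Mixtures with uniform sampling

Let $K\ge4$ and $g=1$. Take $K-2$ challengers with gaps $(1/2,1/2)$ and one with gaps $(-1,1)$. Lemma 2.3(1) gives $H(0)\ge2(K-2)\ge K$. The last challenger therefore has weight at most $1/K$ in every mixture of $\boldsymbol w_{\rm ind}$ with uniform weights, and it needs count one. The witness $(1,1)$ for the other challengers shows that $H(\rho)\to2$ as $\rho\to1$. By (1), the price is at least $K/2-o(1)$.

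## C Proofs for Section 4

### C.1 Proof of Proposition 4.2

Put $\lambda_j=A_j^2/B_j^2\in(0,\infty]$. We first remove the indices with $\lambda_j\notin[1/\kappa,1]$.

If $\lambda_j>1$, then $(A_j^2+zB_j^2)^{-1}$ lies between $A_j^{-2}/2$ and $A_j^{-2}$ throughout the range of $z$. Hence
$$p_j(z)\le \frac{2A_j^{-2}}{\sum_{i:\lambda_i>1}A_i^{-2}},$$
and these indices contribute at most $2$. If $\lambda_j<1/\kappa$, then $z/(A_j^2+zB_j^2)$ lies between $B_j^{-2}/2$ and $B_j^{-2}$. These indices contribute at most $2$ in the same way.

All further sums run over the remaining indices. Let $z_j$ maximize $p_j$ on $[1/\kappa,1]$, and put $a_j=p_j(z_j)$ and $S=\sum_ja_j$.

**Symmetrization.** Since $\sum_jp_j(z_i)\le1$, applying the arithmetic–geometric mean inequality to the terms $(i,j)$ and $(j,i)$ gives

$$
S\ge\sum_{i,j}a_i\,p_j(z_i)\ge\sum_{i,j}a_ia_j\sqrt{Q_{ij}},\tag{5}
$$

where

$$
Q_{ij}=\frac{p_j(z_i)\,p_i(z_j)}{p_i(z_i)\,p_j(z_j)}=\frac{(z_i+\lambda_i)(z_j+\lambda_j)}{(z_i+\lambda_j)(z_j+\lambda_i)}.
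$$

**The cross-ratio.** Write $z_i=y_i\xi_i$ and $\lambda_i=y_i/\xi_i$, with $y_i=\sqrt{z_i\lambda_i}\in[1/\kappa,1]$. Put
$$X=\xi_i\xi_j+\frac1{\xi_i\xi_j},\qquad Y=\frac{y_i}{y_j}+\frac{y_j}{y_i}.$$
Both are at least $2$. Expanding the products gives

$$
Q_{ij}=\frac{X+\xi_i/\xi_j+\xi_j/\xi_i}{X+Y}\ge\frac{X+2}{X+Y}\ge\frac4{2+Y}=\operatorname{sech}^2(x_i-x_j),\tag{6}
$$

where $x_i=-\frac12\ln y_i$. These points lie in $[0,L]$, with $L=\frac12\ln\kappa$.

**The energy bound.** For finite signed measures on $\mathbb R$, define
$$\langle\alpha,\beta\rangle=\iint\operatorname{sech}(x-y)\,d\alpha(x)\,d\beta(y).$$
This form is positive semidefinite, because $\operatorname{sech}$ has the positive Fourier transform $\pi\operatorname{sech}(\pi\omega/2)$. Let $\alpha$ put mass $a_i$ at each $x_i$. By (5) and (6), we have $\langle\alpha,\alpha\rangle\le S$.

Let $\beta$ have density $1/\pi$ on $[0,L]$, together with an atom of mass $1/2$ at each endpoint. We have $\int_{\mathbb R}\operatorname{sech}=\pi$, and for $x\ge0$,
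$$\int_x^\infty\operatorname{sech}(y)\,dy=\arcsin(\operatorname{sech}x)\le\frac\pi2\operatorname{sech}x .$$
Each atom therefore compensates for the tail missing on its side, so that
$$\int\operatorname{sech}(x-y)\,d\beta(y)\ge1\qquad\text{for all }x\in[0,L].$$
It follows that $\langle\alpha,\beta\rangle\ge S$.

In $\langle\beta,\beta\rangle$, the continuous part contributes at most $L/\pi$, the cross terms at most $1$, and the atoms at most $1$. Thus

$$
0\le\langle\alpha-\beta,\alpha-\beta\rangle\le S-2S+\frac L\pi+2 .
$$

So $S\le\frac{\ln\kappa}{2\pi}+2$. Adding the two removed classes completes the proof. ∎

### C.2 Proof of Theorem 4.1 (upper bound)

Assume first that $r<1$, and fix the means. By Theorem 2.4 and (3), $H$ is continuous and nonincreasing. Let $E$ be the set of challengers with $A_j>1/\sqrt{2H(r)}$. For $j\in E$, put

$$
b_j=\max_{0\le\rho\le r}\left(1+\frac{H(r)}{H(\rho)}\right)\frac{f_j(z(\rho))}{H(\rho)} .
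$$

With $\boldsymbol e_k$ denoting the coordinate vectors, define

$$
\boldsymbol W=2\,\frac{\boldsymbol n^0}{H(0)}+3\,\frac{\boldsymbol n^r}{H(r)}+16\,\boldsymbol e_*+\sum_{j\in E}b_j\boldsymbol e_j .\tag{7}
$$

This vector depends only on the means and on $r$. We show that $\boldsymbol n=H(\rho)\boldsymbol W$ is $\rho$-sufficient whenever $|\rho|\le r$. By (1), the normalization of $\boldsymbol W$ then has price at most $21+\sum_{j\in E}b_j$.

**Sufficiency.** If $\rho\le0$, then $\boldsymbol n\ge2\boldsymbol n^0$, which is $\rho$-sufficient because $v_\rho\le2v_0$. Now let $0\le\rho\le r$. Then $\boldsymbol n\ge3\boldsymbol n^r$, so $n_*g^2\ge1$.

Consider a challenger $j\notin E$. Since $n_*^r\le H(r)$, Lemma 2.3(3) gives $n_j^rM_j^2\ge1/2$. Also $n_*\ge16H(r)\ge16n_j^r$. Therefore
$$\frac1{n_*}+\frac1{n_j}\le\Big(\frac1{16}+\frac13\Big)\frac1{n_j^r}\le M_j^2,$$
and $j$ is separated by Lemma 2.3(4).

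Consider $j\in E$, and put $y=H(r)/H(\rho)\le1$. Then
$$\frac4{n_*A_j^2}+\frac{f_j(z)}{n_j}\le\frac y2+\frac1{1+y}\le1,$$
and $j$ is separated by Lemma 2.3(2).

**Total weight.** For $j\in E$, let $\rho_j$ attain $b_j$. Put $z_j=z(\rho_j)$ and $q_j=f_j(z_j)/H(\rho_j)$, so that
$$b_j=q_j+q_j\frac{H(r)}{H(\rho_j)}.$$
For $0\le\rho\le r$, Lemma 2.3(1) gives

$$
\sum_{j\in E}f_j(z)\le(1+z)H(\rho)\le2H(\rho).\tag{8}
$$

Group the indices by the integer $k\ge0$ for which $H(\rho_j)/H(r)\in[2^k,2^{k+1})$. Let $\rho'$ be the smallest $\rho_j$ in a group. Each $f_j$ is increasing in $z$, so within that group $q_j\le2f_j(z(\rho'))/H(\rho')$. By (8), the $q_j$ in the group sum to at most $4$. Hence

$$
\sum_{j\in E}q_j\frac{H(r)}{H(\rho_j)}\le\sum_{k\ge0}4\cdot2^{-k}=8.\tag{9}
$$

It remains to bound $\sum_jq_j$. If $z_j<1/K$, then $q_j\le4z_j/(A_j^2H(r))\le8/K$. These indices contribute at most $8$.

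All other indices have $z_j\in[1/\kappa,1]$. Define $p_j=f_j/\sum_{i\in E}f_i$. By (8),
$$q_j\le p_j(z_j)+z_j\,p_j(z_j).$$
The first terms sum to at most $\frac{\ln\kappa}{2\pi}+6$, by Proposition 4.2. If $z_j\in(2^{-k-1},2^{-k}]$, then $p_j(z_j)\le2p_j(2^{-k})$. So the second terms sum to at most $\sum_{k\ge0}2\cdot2^{-k}=4$.

Together with (7) and (9), this bounds the price by
$$21+8+8+4+6+\frac{\ln\kappa}{2\pi}=47+\frac{\ln\kappa}{2\pi}.$$

For $r=1$, take a limit point of the normalized weights as $r\uparrow1$. For each fixed $\rho$, the map $\boldsymbol w\mapsto T_{\boldsymbol w}^{-1}$ is an infimum of linear functions, and hence upper semicontinuous. The bound therefore passes to the limit. ∎

### C.3 Proof of Theorem 4.1 (lower bound)

Let $m=K-1$ and $g=1$. Give challenger $j\in\{1,\dots,m\}$ the gaps
$$\Delta_j=\tfrac12\big(1+j/\sqrt m\big),\qquad u_j=\tfrac12\big(1-j/\sqrt m\big).$$
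Then $A_j=1$ and $B_j=j/\sqrt m$, and

$$
\sum_jf_j(z)\le\int_0^\infty\frac{4z}{1+zx^2/m}\,dx=2\pi\sqrt{mz}=:F .
$$

By Lemma 2.3(2), the counts $n_*=4+2\sqrt F$ and $n_j=(1+2/\sqrt F)f_j(z)$ are $\rho$-sufficient. Hence

$$
H(\rho)\le F\big(1+2/\sqrt F\big)^2.\tag{10}
$$

Suppose that $\boldsymbol w$ has price at most $\Pi$ at every admissible correlation. Put
$$\kappa'=\min\Big\{m,\frac{1+r}{1-r}\Big\}\ge\frac\kappa2,\qquad j_0=\lceil\sqrt m\rceil,\qquad j_1=\lfloor\sqrt{m\kappa'}\rfloor\le m.$$
For $j_0\le j\le j_1$, the value $z=m/j^2$ lies in $[1/\kappa',1]$, so it corresponds to an admissible correlation. At that value, $f_j(z)=2m/j^2$ and $F=2\pi m/j$. Combining (1), Lemma 2.3(1) and (10) gives

$$
\Pi w_j\ge\frac1{\pi j}\cdot\frac1{(1+z)(1+2/\sqrt F)^2}\ge\frac1{\pi j}\left(1-\frac m{j^2}-1.6\sqrt{\frac jm}\right).
$$

Over the range $j_0\le j\le j_1$,
$$\sum_j\frac1j\ge\ln\frac{j_1+1}{j_0}\ge\frac{\ln\kappa}2-\frac32\ln2,\qquad\sum_j\frac m{j^3}\le\frac32,\qquad\sum_j\frac1{\sqrt{jm}}\le2 .$$
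These bounds also hold if the range is empty. Since the weights sum to at most one,

$$
\Pi\ge\frac{\ln\kappa}{2\pi}-\frac{\frac32\ln2+4.7}\pi\ge\frac{\ln\kappa}{2\pi}-2.\qquad∎
$$

### C.4 Proof of Theorem 4.3

Let $H$ denote the least total of a sufficient vector for the given correlations.

**Lower bound.** Take $g=1$ and $\Delta_j=u_j=1/2$ for all challengers. Suppose that $\boldsymbol w$ has price at most $\Pi$ for all correlations.

First let all correlations tend to $1$. With witness $(1,1)$, any $n_*>1$ allows the challenger counts to tend to zero. So $H\to1$. Every sufficient vector has $n_*\ge1$, and hence $\Pi w_*\ge1$.

Next let $\rho_j\to-1$ for one challenger $j$, with the other correlations still tending to $1$. The count $n_j=4$ separates $j$ with witness $(0,1)$, so $\limsup H\le5$. Lemma 2.3(1) requires $n_j\ge2(1-\rho_j)\to4$. Hence $\Pi w_j\ge4/5$.

Summing over the arms gives $\Pi\ge1+\frac45(K-1)\geq\frac45K$.

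**Upper bound.** Let challenger $i$ minimize $M_i$, and put $a=\frac45+K^{-1/2}$. Set $W_*=\sqrt K$, $W_i=1$, and $W_j=a$ for the other challengers. The total is at most $\frac45K+2\sqrt K$. It suffices to show that $H\boldsymbol W$ is sufficient for every choice of correlations.

Let $\boldsymbol n$ be a sufficient vector of total $H$. Since $HW_*\ge n_*$, the feasibility condition holds, and every challenger with $n_j\le HW_j$ stays separated. Any remaining challenger has $j\ne i$ and $n_j>aH$. In that case $a<1$. By Lemma 2.3(3) and $A_i\le2M_i$,

$$
(1-a)H\ge n_*+n_i\ge\frac1{4M_i^2}\ge\frac1{4M_j^2}.
$$

Consequently,

$$
HM_j^2\ge\frac1{4(1-a)}\ge\frac54+\frac{25}{4\sqrt K}\ge\frac1a+\frac1{\sqrt K}.
$$

Lemma 2.3(4) shows that $H\boldsymbol W$ separates $j$. ∎

### C.5 Proof of Theorem 4.4

Uniform weights give the upper bound $K$. For the lower bound, fix $K$ and let $d\downarrow0$. Arm 1 has mean $(\frac12,\frac12-d^{3/4})$. Every other arm has mean $(\frac12-d,\frac12+d)$ and one of two couplings, *aligned* or *opposed*, with the same marginals. Write $(R,C)$ for a reward–cost pair.

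- In $\mathcal M_G$, arm 1 has covariance $\operatorname{diag}(d^2,1)$. Challengers have unit variances, and correlation $1-d^2/2$ when aligned or $-1+d$ when opposed.
- In $\mathcal M_B$, arm 1 has constant reward and Bernoulli cost. Challengers have Bernoulli marginals, with $R\le C$ when aligned and $R=1-C$ when opposed.

In $\mathcal M_G$, the least divergence needed to move the mean of $\mathcal N(\boldsymbol\mu,\Sigma)$ to $\boldsymbol\lambda$ is

$$
\tfrac12\ln\big(1+\|\boldsymbol\mu-\boldsymbol\lambda\|^2_{\Sigma^{-1}}\big)\tag{11}
$$

[Lardy et al., 2025, Proposition 2.3]. In $\mathcal M_B$, the least divergence needed to move the mean of one Bernoulli coordinate is the Bernoulli divergence, by data processing under randomized rounding.

Let $1/N_1$ and $1/N$ be the least divergences needed to change the feasibility of arm 1 and of a challenger, respectively. In both models, $N_1\asymp d^{-3/2}$ and $N\asymp d^{-2}$.

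**Aligned challengers.** Put $Y=C-R$, which has mean $2d$. For a challenger to become feasible and overtake arm 1, either the mean reward of arm 1 must fall by at least $d$, or the mean of $Y$ must fall to at most $d$. We claim that for an aligned challenger each change costs at least $d/8$.

In $\mathcal M_G$, each change is a shift by at least one standard deviation, so it costs at least $\frac12\ln2$. In $\mathcal M_B$, the first change leaves probability at most $1-2d$ on $R=\frac12$, so it costs at least $2d$. After the second change, the positive variable $1+(Y-d)/4$ has mean at most one. Under the original law, $Y$ is Bernoulli$(2d)$. The variational formula for KL bounds the cost below by

$$
\mathbb E\ln\Big(1+\frac{Y-d}4\Big)\ge\frac d4-\frac{\mathbb E(Y-d)^2}{16}\ge\frac d8 .
$$

Now give every arm count $8/d$, give arm 1 an additional $N_1$, and give each opposed challenger an additional $N$. Every alternative then has weighted divergence at least one. The total of these counts is therefore an upper bound on $T^*$.

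**Each arm can be the bottleneck.** If all challengers are aligned, then $T^*\le(1+o(1))N_1$, while $T_{\boldsymbol w}\ge N_1/w_1$.

If only challenger $j$ is opposed, then $T^*\le(1+o(1))N$. Moving its mean to $(\frac12,\frac12)$ costs $(1+o(1))/N$. In $\mathcal M_G$ this follows from (11), because the squared distance is $2d^2/(2-d)$. In $\mathcal M_B$ it follows by keeping $R=1-C$. The move is a limit of alternatives, so $T_{\boldsymbol w}\ge(1-o(1))N/w_j$.

Some weight is at most $1/K$. One of these $K$ bandits, which all have the same marginals, therefore has price at least $(1-o(1))K$.

**Independence weights.** For $K\ge3$, replace arm $K$ by a fixed arm with independent coordinates and mean $(1,\frac34)$. It overtakes arm 1 as soon as it is made feasible, at a constant divergence $c>0$. An optimal allocation thus gives it count exactly $1/c$.

The bandit with product marginals has characteristic time $\Omega(d^{-2})$, since moving arm 2 to $(\frac12,\frac12)$ costs $O(d^2)$. Hence $w_{{\rm ind},K}=O(d^2)$. When the other challengers are aligned, $T_{\boldsymbol w_{\rm ind}}=\Omega(d^{-2})$ and $T^*=O(d^{-3/2})$. The ratio diverges as $d\to0$. ∎

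## D Proof of Proposition 5.1

Let $\boldsymbol w^*$ be optimal for known covariances $\Sigma_k$, and put $n_k=T^*w^*_k>0$. For an alternative with means $\boldsymbol\lambda$, write $\boldsymbol d_k=\boldsymbol\mu_k-\boldsymbol\lambda_k$ and $x_k=\frac{n_k}2\|\boldsymbol d_k\|^2_{\Sigma_k^{-1}}$. Then $\sum_kx_k\ge1$. We use the inequality $\ln(1+y)\ge2y/(2+y)$ for $y\ge0$.

In $\mathcal M_G$, give arm $k$ count $n_k+1$. By (11), it contributes at least
$$\frac{n_k+1}2\ln\Big(1+\frac{2x_k}{n_k}\Big).$$
This expression is increasing and concave in $x_k$, vanishes at zero, and is at least one at $x_k=1$. It is therefore at least $\min\{x_k,1\}$. The contributions sum to at least one, so the characteristic time is at most $T^*+K$.

With a shared covariance $\Sigma$, the weighted divergence is minimized by the alternative covariance $\Sigma+\sum_kw_k^*\boldsymbol d_k\boldsymbol d_k^{\mathsf T}$. Its minimum is

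$$
\frac12\ln\det\Big(I+\sum_kw_k^*\,\Sigma^{-1/2}\boldsymbol d_k\boldsymbol d_k^{\mathsf T}\Sigma^{-1/2}\Big)\ge\frac12\ln\Big(1+\frac2{T^*}\Big)\ge\frac1{T^*+1}.
$$

The first inequality uses $\det(I+Z)\ge1+\operatorname{tr}Z$ for $Z\succeq0$. ∎
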